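\documentclass[a4paper,reprint,aps,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\renewcommand{\Im}{\operatorname{Im}}
\newtheorem{theorem}{Theorem}
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{A short proof of the entanglement-free bound for learning displacement processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The learning advantage demonstrated with squeezed light by Liu \textit{et al.} rests on a lower bound: without an entangled memory, learning a multi-time random displacement process takes exponentially many samples, even with adaptive probes and measurements of unlimited energy. Here we give a short proof of this bound. Its difficult step is a second-moment inequality, previously obtained from a two-copy beam-splitter construction and a case analysis. We reduce it to one Gaussian integral and the fact that the purity of a state is at most one. For $d\ge8$ modes in total and $\epsilon\le0.24$, estimating the characteristic function of an arbitrary process to accuracy $\epsilon$ with probability $2/3$, at a point $|\beta|^2\le\kappa d$ announced after the measurements, requires at least $0.01\epsilon^{-2}(1+2\kappa)^d$ samples. The original theorem has $1.98$ in place of $2$. The argument also gives the bound for three-peak processes of finite width throughout the parameter range covered by the original proof, which includes the experiment.
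\end{abstract}

\maketitle

A quantum memory can exponentially reduce the number of experiments needed to learn a physical system~\cite{Huang2022}. To certify such an advantage, one needs a lower bound that holds for every strategy without the memory. For bosonic random displacement channels, this bound was proved by Oh \textit{et al.}~\cite{Oh2024}. Liu \textit{et al.}~\cite{Liu2025} extended it to processes spread over many time bins, where the learner may adapt within a single sample, and used it to certify an advantage on up to 120 optical modes.

The proof in Refs.~\cite{Oh2024,Liu2025} has two halves. The first reduces an adaptive scheme to a quantity that involves only one sample, by a sign-averaging argument also used for Pauli channels~\cite{Chen2024}. The second bounds that quantity, with a technique inspired by Ref.~\cite{Caves2004}. As carried out in Ref.~\cite{Liu2025}, it takes two copies each of the probe and the measurement operator, sends them through two layers of beam splitters, and traces out half of the modes. It then compares expectation values of thermal-type operators in two parameter regimes. Kannan \textit{et al.}~\cite[Theorem E.12]{Kannan2026} have since rederived the channel bound within a general framework, which they present as a simplification of the first half.

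In this work, we replace the second half. We show that the quantity to be bounded is, up to the desired exponential factor, the purity of an explicit state. No second copy, beam splitter, thermal operator or case distinction is needed. The hard family of processes and the sign averaging are taken from Refs.~\cite{Oh2024,Liu2025}, but none of their lemmas is assumed. The complete proof is in Sec.~\ref{sec:bound} of the Supplementary Material.

\textit{Context.}---An $(m,n)$-mode process acts on $n$ time bins of $m$ modes each. In every sample it displaces these $d=mn$ modes by a vector $\alpha\in\mathbb C^d$ drawn from an unknown distribution $p$. The learner collects $N$ samples, is then given a point $\beta$ with $|\beta|^2\le\kappa d$, and must estimate the Fourier transform $\lambda(\beta)$ of $p$ to accuracy $\epsilon$ with probability $2/3$. We prove (Theorem~\ref{th:main}) that for $d\ge8$ and $\epsilon\le0.24$, an entanglement-free scheme that does this for every process has
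\begin{equation}
N\ge0.01\,\epsilon^{-2}(1+2\kappa)^{d}.
\end{equation}
This contains the main theorem of Ref.~\cite{Liu2025} (Theorem 3 there) and, for $n=1$, the lower bound of Ref.~\cite{Oh2024}.

\textit{The posterior as a quantum state.}---Suppose that $\alpha$ has the Gaussian prior $p_0(\alpha)\propto e^{-s|\alpha|^2}$, and let $G$ be the Fourier transform of its posterior after one sample. The size of $G(\gamma)$ controls how much the sample reveals about a fringe of frequency $\gamma$ superposed on $p_0$. We need $G(\gamma)$ to be small for a typical Gaussian vector $\gamma$ of variance $\nu$ per mode.

By convexity and continuity, the probe and the measurement operator may be taken to be finite superpositions of coherent states. If $s(s+2\nu)\le1$, a single Gaussian integral then exhibits a density operator $\varrho$ such that
\begin{equation}\label{eq:idea}
e^{-|\gamma|^2/2\nu}\,G(\gamma)=\Tr[\varrho\,D(\sqrt h\,\gamma)],
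\end{equation}
where $D$ is the displacement operator and $h=1/\nu+2/(1+s)$. In other words, the posterior becomes a Wigner function once it is blurred and rescaled. Parseval's identity gives
\begin{equation}
\mathbb E_\gamma|G(\gamma)|^2=\frac{\Tr\varrho^2}{(\nu h)^{d}}\le\Big(1+\frac{2\nu}{1+s}\Big)^{-d},
\end{equation}
which is the required estimate.

The closest precedent for Eq.~\eqref{eq:idea} is the known fact that the \emph{likelihood} of a displacement is a rescaled Wigner function. It has been used for displacement estimation~\cite[App.~D]{Hanamura2021} and for concentration of ambiguity functions~\cite{Grochenig2026}. Gaussian-weighted integrals of squared characteristic functions have also been studied as purities~\cite{Hertz2025}. Our contribution is to absorb the prior and the average over $\gamma$ into a single state.

\textit{Finite-width processes.}---The experiment uses three-peak processes of width $\sigma=0.3$. Theorem~\ref{th:peak} treats this family and recovers Theorem 4 of Ref.~\cite{Liu2025}, with one qualification. The proof given there assumes $2\sigma^2\le0.99\kappa$. The statement omits this assumption, and as printed it fails for very small $\kappa$ (Sec.~\ref{sec:remarks}). We use the weaker assumption $16\sigma^2\le0.99\kappa d$. The hypothesis-testing bound against which the experiment is compared, Eq.~\eqref{eq:tvd}, needs neither assumption.

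\textit{Outlook.}---For $\kappa<1/2$, a different choice of $\nu$ shows that vacuum probes with heterodyne detection learn arbitrary processes with a number of samples within a factor $O(\sqrt d)$ of the entanglement-free optimum (Sec.~\ref{sec:remarks}). We do not determine the optimal rate for $\kappa>1/2$. It would also be interesting to know whether a version of Eq.~\eqref{eq:idea} survives when the learner has a small quantum memory.

\clearpage
\onecolumngrid
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\large\bf Supplementary Material}
\end{center}

\section{Preliminaries}

Throughout, $d=mn$ and $D(\alpha)=\bigotimes_i\exp(\alpha_i\hat a_i^\dagger-\alpha_i^*\hat a_i)$. The model is that of Ref.~\cite{Liu2025}.

\begin{definition}[Random displacement process]
An $(m,n)$-mode process is specified by a distribution $p$ on $\mathbb C^d$. Each sample draws a fresh $\alpha=(\alpha^1,\dots,\alpha^n)$ from $p$, with $\alpha^t\in\mathbb C^m$, and applies $D(\alpha^t)$ in time bin $t$. Its characteristic function is $\lambda(\beta)=\int d^{2d}\alpha\,p(\alpha)\,e^{\alpha^\dagger\beta-\beta^\dagger\alpha}$.
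\end{definition}

\begin{definition}[Entanglement-free scheme]
In each time bin of each of $N$ samples, the scheme prepares an $m$-mode state and measures the displaced state destructively with a POVM. Both may depend on all earlier outcomes, including those of the current sample. At the end, the scheme receives $\beta$ and outputs $\tilde\lambda(\beta)$. It \emph{$(\epsilon,\kappa)$-learns} a family of processes if $\Pr[|\tilde\lambda(\beta)-\lambda(\beta)|\le\epsilon]\ge2/3$ for each process in the family and each $\beta$ with $|\beta|^2\le\kappa d$.
\end{definition}

Like Ref.~\cite{Liu2025}, we write sums over outcomes. Section~\ref{sec:remarks} explains why continuous outcomes are covered too.

We use three textbook identities. The unnormalized coherent states $|x)=e^{|x|^2/2}D(x)|0\rangle$ span a dense subspace, and
\begin{align}
(x|D(\alpha)|y)&=\exp\!\big(-\tfrac12|\alpha|^2+x^\dagger\alpha-\alpha^\dagger y+x^\dagger y\big),\label{eq:coh}\\
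\int d^{2d}\alpha\;e^{-r|\alpha|^2+x^\dagger\alpha+\alpha^\dagger y}&=(\pi/r)^d\,e^{x^\dagger y/r},\label{eq:gauss}\\
\int d^{2d}\beta\;\big|\Tr[\tau D(\beta)]\big|^2&=\pi^d\Tr\tau^2,\label{eq:parseval}
\end{align}
for $x,y\in\mathbb C^d$, $r>0$, and trace-class $\tau\ge0$~\cite{Cahill1969}. To obtain the prefactor $0.01$, we also use the fact that the median of a gamma distribution lies below its mean~\cite{Chen1986}: if $X$ has density $x^{d-1}e^{-x}/(d-1)!$ on $x>0$, then $\Pr[X\le d]\ge1/2$.

\section{Lower bound on sample complexity}\label{sec:bound}

\begin{theorem}\label{th:main}
Let $mn\ge8$, $\kappa>0$ and $0<\epsilon\le0.24$. An entanglement-free scheme that $(\epsilon,\kappa)$-learns all $(m,n)$-mode random displacement processes uses $N\ge0.01\,\epsilon^{-2}(1+2\kappa)^{mn}$ samples.
\end{theorem}

We deduce this from a bound for the family introduced in Ref.~\cite{Oh2024}.

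\begin{definition}[Three-peak process]
Let $\sigma>0$ and $0<\epsilon_0\le1/4$, and write $s=2\sigma^2$. For $\gamma\in\mathbb C^d$, the process $\Lambda_\gamma$ has distribution
\begin{equation}\label{eq:p}
p_\gamma(\alpha)=p_0(\alpha)\big(1+4\epsilon_0\Im e^{\alpha^\dagger\gamma-\gamma^\dagger\alpha}\big),\qquad p_0(\alpha)=(s/\pi)^d\,e^{-s|\alpha|^2}.
\end{equation}
By Eq.~\eqref{eq:gauss}, its characteristic function is
\begin{equation}\label{eq:lambda}
\lambda_\gamma(\beta)=e^{-|\beta|^2/s}+2i\epsilon_0\,e^{-|\beta-\gamma|^2/s}-2i\epsilon_0\,e^{-|\beta+\gamma|^2/s}.
\end{equation}
We write $\bm\Lambda^{\epsilon,\sigma}_{\text{3-peak}}$ for the family $\{\Lambda_\gamma\}_{\gamma\in\mathbb C^d}$ with $\epsilon_0=\epsilon/0.98$. It includes the Gaussian process $\Lambda_0$.
\end{definition}

\begin{theorem}\label{th:peak}
Let $d=mn\ge8$, $0<\epsilon\le0.24$ and $0<\nu\le\kappa$. Suppose that $s=2\sigma^2>0$ satisfies
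\begin{equation}\label{eq:cond}
s(s+2\nu)\le1\qquad\text{and}\qquad 8s\le\nu d .
\end{equation}
An entanglement-free scheme that $(\epsilon,\kappa)$-learns $\bm\Lambda^{\epsilon,\sigma}_{\textnormal{3-peak}}$ uses
\begin{equation}
N\ge0.01\,\epsilon^{-2}\Big(1+\frac{2\nu}{1+2\sigma^2}\Big)^{mn}
\end{equation}
samples.
\end{theorem}

\noindent Theorem~\ref{th:main} follows on taking $\nu=\kappa$ and letting $\sigma\to0$.

All of the quantum mechanics in the proof is contained in the following inequality, which is the estimate at the center of Refs.~\cite{Oh2024,Liu2025}. We first use it and then give its new proof. From now on, $\gamma$ is random with density $(\pi\nu)^{-d}e^{-|\gamma|^2/\nu}$.

\begin{lemma*}
Let $s,\nu>0$ with $s(s+2\nu)\le1$. For a $d$-mode state $\rho$ and a bounded operator $E\ge0$, put
\begin{equation}\label{eq:f}
f(\alpha)=\Tr[E\,D(\alpha)\rho D^\dagger(\alpha)],\qquad F(\gamma)=\int d^{2d}\alpha\;p_0(\alpha)f(\alpha)\,e^{\alpha^\dagger\gamma-\gamma^\dagger\alpha}.
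\end{equation}
Then
\begin{equation}\label{eq:key}
\mathbb E_\gamma|F(\gamma)|^2\le\Big(1+\frac{2\nu}{1+s}\Big)^{-d}F(0)^2 .
\end{equation}
\end{lemma*}

\subsection{Hypothesis testing}

\begin{proof}[Proof of Theorem~\ref{th:peak}]
As in Refs.~\cite{Oh2024,Liu2025}, we ask the scheme to distinguish $\Lambda_0$ from $\Lambda_{\pm\gamma}$ with a hidden random sign. Let $P_\gamma$ be the distribution of the full record of outcomes $\bm o$ under $\Lambda_\gamma$. Let $\Delta(\gamma)$ be the total variation distance between $P_0$ and $\frac12(P_\gamma+P_{-\gamma})$.

Fix a record with $P_0(\bm o)>0$. It determines the probe $\rho_{k,t}$ and the observed POVM element $E_{k,t}$ in bin $t$ of sample $k$, however adaptively they were chosen. Given the earlier samples and the displacement $\alpha$, the outcomes of sample $k$ thus have a probability $f_k(\alpha)$ of the form \eqref{eq:f}, with $\rho=\bigotimes_t\rho_{k,t}$ and $E=\bigotimes_tE_{k,t}$. By Eq.~\eqref{eq:p},
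\begin{equation}
P_{\pm\gamma}(\bm o)=\prod_{k=1}^N\int d^{2d}\alpha\;p_{\pm\gamma}(\alpha)f_k(\alpha)=P_0(\bm o)\prod_{k=1}^N(1\pm u_k),\qquad u_k=4\epsilon_0\,\frac{\Im F_k(\gamma)}{F_k(0)}\in[-1,1].
\end{equation}
The inequality of arithmetic and geometric means gives
\begin{equation}
\frac{P_\gamma(\bm o)+P_{-\gamma}(\bm o)}{2P_0(\bm o)}\ge\prod_k\sqrt{1-u_k^2}\ge\prod_k(1-u_k^2)\ge1-\sum_ku_k^2 .
\end{equation}
Hence $\Delta(\gamma)\le\sum_{\bm o}P_0(\bm o)\sum_ku_k^2$. Applying the Lemma to each term, we obtain
\begin{equation}\label{eq:tvd}
\mathbb E_\gamma\Delta(\gamma)\le16\,\epsilon_0^2\,N\Big(1+\frac{2\nu}{1+s}\Big)^{-d}.
\end{equation}

On the other hand, if $s\le|\gamma|^2\le\kappa d$, then Eq.~\eqref{eq:lambda} gives $|\lambda_{\pm\gamma}(\gamma)-\lambda_0(\gamma)|\ge2\epsilon_0(1-e^{-4})>2\epsilon$. The event $|\tilde\lambda(\gamma)-\lambda_0(\gamma)|\le\epsilon$ then has probability at least $2/3$ under $\Lambda_0$ and at most $1/3$ under $\Lambda_{\pm\gamma}$, so $\Delta(\gamma)\ge1/3$. Together with Eq.~\eqref{eq:tvd}, this yields
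\begin{equation}\label{eq:master}
N\ge\frac{0.98^2}{48\,\epsilon^2}\,\Pr\big[s\le|\gamma|^2\le\kappa d\big]\,\Big(1+\frac{2\nu}{1+s}\Big)^{d}.
\end{equation}
Finally, $X=|\gamma|^2/\nu$ has density $x^{d-1}e^{-x}/(d-1)!$. Since $\nu\le\kappa$ and $8s\le\nu d$, the probability above is at least
\begin{equation}
\Pr[X\le d]-\Pr[X<d/8]\ge\frac12-\frac{(d/8)^d}{d!}\ge\frac12-\frac1{8!}>0.4999 .
\end{equation}
Here $(d/8)^d/d!$ decreases with $d$, because consecutive terms have ratio $(1+1/d)^d/8<1$. The theorem follows from $0.4999\times0.98^2/48>0.01$.
\end{proof}

\subsection{The purity bound}

\begin{proof}[Proof of the Lemma]
After taking square roots, the left side of Eq.~\eqref{eq:key} is a seminorm of $f$ and the right side is linear in $f$. Both are continuous on $L^1(p_0)$, so the functions $f\ge0$ that satisfy Eq.~\eqref{eq:key} form a closed convex cone. Expanding $\rho$ and $E=\sum_iE^{1/2}|i\rangle\langle i|E^{1/2}$ into rank-one terms, we may therefore assume that $f(\alpha)=|\langle\phi|D(\alpha)|\psi\rangle|^2$. Approximating $\phi$ and $\psi$ in norm approximates $f$ uniformly, so we may also assume that
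\begin{equation*}
|\phi\rangle\otimes|\psi\rangle=\sum_jc_j\,|x_j)\otimes|y_j)
\end{equation*}
is a finite sum. With $z_j=x_j-y_j$ and $w_j=x_j+y_j$, Eq.~\eqref{eq:coh} gives
\begin{equation}
f(\alpha)=\sum_{j,l}c_j^*c_l\,(x_j|D(\alpha)|y_l)\,(y_j|D(-\alpha)|x_l)
=\sum_{j,l}c_j^*c_l\exp\!\Big(-|\alpha|^2+z_j^\dagger\alpha+\alpha^\dagger z_l-\tfrac12z_j^\dagger z_l+\tfrac12w_j^\dagger w_l\Big).
\end{equation}
Put $\eta=1/(1+s)$ and $h=1/\nu+2\eta$. By Eq.~\eqref{eq:gauss}, the integral over $\alpha$ in the $(j,l)$ term of $F(\gamma)$ contributes the factor $(s\eta)^d\exp[\eta(z_j-\gamma)^\dagger(z_l+\gamma)]$. Thus
\begin{equation}\label{eq:expand}
e^{-|\gamma|^2/2\nu}F(\gamma)=(s\eta)^d\sum_{j,l}c_j^*c_l\exp\!\Big(-\tfrac h2|\gamma|^2+\eta\,z_j^\dagger\gamma-\eta\,\gamma^\dagger z_l+\big(\eta-\tfrac12\big)z_j^\dagger z_l+\tfrac12w_j^\dagger w_l\Big).
\end{equation}
The exponent again has the form \eqref{eq:coh}, now for the operator $D(\sqrt h\,\gamma)$. To match the coefficients, set
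\begin{equation}
a=\frac{\eta}{\sqrt h},\qquad b^2=\eta-\frac12-a^2=a^2\,\frac{1-s(s+2\nu)}{2\nu}.
\end{equation}
The hypothesis of the Lemma says exactly that $b$ is real. By Eq.~\eqref{eq:coh}, we can then rewrite Eq.~\eqref{eq:expand} as
\begin{equation}\label{eq:state}
e^{-|\gamma|^2/2\nu}F(\gamma)=\langle\Xi|\,D(\sqrt h\,\gamma)\otimes I\otimes I\,|\Xi\rangle,\qquad
|\Xi\rangle=(s\eta)^{d/2}\sum_jc_j\,|az_j)\otimes|bz_j)\otimes|w_j/\sqrt2).
\end{equation}
Let $\tau\ge0$ be the reduction of $|\Xi\rangle\langle\Xi|$ to the first factor. Setting $\gamma=0$ shows that $\Tr\tau=F(0)$, and Eq.~\eqref{eq:parseval} gives
\begin{equation}
\mathbb E_\gamma|F(\gamma)|^2=\frac1{(\pi\nu)^d}\int d^{2d}\gamma\;\big|\Tr[\tau D(\sqrt h\,\gamma)]\big|^2=\frac{\Tr\tau^2}{(\nu h)^d}\le\frac{(\Tr\tau)^2}{(\nu h)^d}=\frac{F(0)^2}{(1+2\nu\eta)^d}.
\end{equation}
This is Eq.~\eqref{eq:key}.
\end{proof}

\section{Remarks}\label{sec:remarks}

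\textit{Comparison of hypotheses.}---For $\nu=0.99\kappa$, the conclusion of Theorem~\ref{th:peak} is that of Theorem 4 in Ref.~\cite{Liu2025}. The condition printed there is $s\le\max\{1-2\nu,\sqrt{1+\nu^2}-\nu\}$. The second entry is always the larger, so this is equivalent to $s(s+2\nu)\le1$. The proof there additionally uses $s\le\nu$, which implies our condition $8s\le\nu d$ because $d\ge8$.

Some additional condition is necessary. The function $e^{-|\beta|^2/2\sigma^2}$ is even and has Lipschitz constant $e^{-1/2}/\sigma$, so $|\lambda_\gamma(\beta)-\lambda_0(\beta)|\le4e^{-1/2}\epsilon_0|\beta|/\sigma$ for every $\gamma$. If $\kappa d\le\sigma^2/9$, this is less than $\epsilon$ for every allowed query, and the answer $\lambda_0(\beta)$ succeeds with no samples. The values $\sigma=0.3$, $d=8$, $\kappa=10^{-3}$ satisfy both this inequality and the printed condition. This does not affect the main theorem of Ref.~\cite{Liu2025} or its experiment, whose parameters $s=0.18$ and $\nu=0.198$ satisfy Eq.~\eqref{eq:cond} for all $d\ge8$.

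\textit{Continuous outcomes.}---Consider one time bin, with probe $\rho$ and a POVM $M$ on a standard Borel space. Let $\mu(C)=\Tr[M(C)\omega]$ for a fixed faithful state $\omega$. Given the displacement $\alpha$, the outcome has a density $f_o(\alpha)$ with respect to $\mu$. Choose refining finite partitions that generate the Borel sets, and let $C_r$ be the cell of the $r$th partition that contains $o$. Martingale convergence, applied to the $L^1(p_0)$-valued variable $o\mapsto f_o$, shows that for almost every $o$,
\begin{equation}
\Tr[M(C_r)D(\alpha)\rho D^\dagger(\alpha)]/\mu(C_r)\longrightarrow f_o(\alpha)\qquad\text{in }L^1(p_0).
\end{equation}
Since $p_0$ factorizes over time bins, the products over the bins of a sample converge too. The densities $f_k$ therefore lie in the closed cone on which Eq.~\eqref{eq:key} holds, and the proof of Theorem~\ref{th:peak} applies with integrals in place of sums over $\bm o$.

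\textit{The exponent for $\kappa<1/2$.}---The only condition on $\nu$ used for Eq.~\eqref{eq:master} was $s(s+2\nu)\le1$. In the setting of Theorem~\ref{th:main} with $\kappa<1/2$, we may thus take $1/\nu=1/\kappa-2$ and let $s\to0$. Using $\Pr[X\le x]\ge e^{-x}x^d/d!$ at $x=\kappa d/\nu=(1-2\kappa)d$, and $d!\le e\sqrt d\,(d/e)^d$, we find
\begin{equation}
N\ge0.02\,\epsilon^{-2}\,e^{2\kappa d}\,\frac{(d/e)^d}{d!}\ge\frac{0.007}{\sqrt d}\,\epsilon^{-2}e^{2\kappa d}.
\end{equation}
Vacuum probes with heterodyne detection solve the same task with $O(\epsilon^{-2}e^{2\kappa d})$ samples~\cite[Eq.~(8)]{Oh2024}, so this bound is tight up to a factor $O(\sqrt d)$.

\end{document}
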